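# Minimax estimation of the Bayes error for classification on several convex sets

Claude

*Autonomous unpublished manuscript*

---

**Abstract**

We study classification among $r\ge2$ groups whose class-conditional densities are uniform on unknown convex bodies in $\mathbb R^d$, with $r$ and $d\ge 2$ fixed. Replacing each body by the convex hull of its sample estimates the volume of their intersection, relative to the largest body, at the worst-case rate $n^{-2/(d+1)}$. We determine how far this can be improved. The minimax rate over all convex bodies is
$$n^{-(2r+2)/(r(d+1)+2)},$$
with no logarithmic factor. The same rate is minimax for estimating the Bayes error when the class probabilities are bounded away from zero and known. If they are unknown, $n^{-1/2}$ is added. The exponent decreases with every additional group and tends to that of the convex hull. We also find the minimax rate when a block of covariates can be missing, the incomplete cases are uniform on the projections of the bodies, and a case is complete with a known probability between $1/n$ and $1/2$.

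---

## 1 Introduction

Suppose that an object belongs to one of $r\ge 2$ groups and that its label $Y\in\{1,\dots,r\}$ has to be predicted from a vector $\mathbf X\in\mathbb R^d$. A classifier $\phi$ is judged by its error $L(\phi)=P\{\phi(\mathbf X)\ne Y\}$. Write $p_j=P\{Y=j\}$ and let $f_j$ be the density of $\mathbf X$ in group $j$. The Bayes classifier $\phi_B$ selects a group that maximizes $p_jf_j$, and its error
$$L(\phi_B)=1-\int\max_j p_jf_j \tag{1.1}$$
is the smallest possible (Devroye et al. (1996)). Without assumptions on the distribution, no estimator of this number has a guaranteed rate of convergence (Antos et al. (1999)).

Demirdjian and Mojirsheibani (2018) studied two groups that are uniformly distributed on unknown convex sets. They estimated each set by a convex hull and proved that the hulls and their volumes converge almost surely. They deduced that the error of the plug-in classifier converges to $L(\phi_B)$, but gave no rates. Here we ask how accurately this limit can be determined from the data, by any method and for any number of groups.

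When $f_j$ is uniform on $\mathcal C_j$, inclusion–exclusion reduces (1.1) to volumes of the form
$$\vartheta=\mu(\mathcal C_1\cap\dots\cap\mathcal C_r),$$
where $\mu$ is Lebesgue measure. Such volumes are also of direct interest in ecology, where they measure the overlap of home ranges (Fieberg and Kochanny (2005)). With $n$ points from each set, the intersection of the hulls estimates $\vartheta$ at the rate $n^{-2/(d+1)}$. It does no better when all the sets are the same ball (Bárány and Larman (1988)).

The closest earlier results concern a single unknown set. Gayraud (1997) and Baldin and Reiß (2016) showed that the minimax rate for the volume of one convex body is $n^{-(d+3)/(2d+2)}$. Last and Molchanov (2022) extended the estimator of Baldin and Reiß to general hulls, and Reiß and Wahl (2019) treated nonlinear integrals of one Hölder boundary. These methods do not cover $\vartheta$, because several unknown boundaries may interlace below the resolution of their hulls.

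We prove that, for $d\ge2$ and $r\ge 2$, the minimax rate for $\vartheta$, relative to the largest of the $r$ volumes, is $n^{-\gamma}$, where
$$\gamma=\gamma(d,r)=\frac{2r+2}{r(d+1)+2}=\frac{2}{d+1}+\frac{2(d-1)}{(d+1)\{r(d+1)+2\}}. \tag{1.2}$$
Convex hulls can therefore always be beaten by a power of $n$, but the best possible gain in the exponent tends to zero as $r$ grows. In the plane, the exponents for $r=2,3,4$ are $3/4$, $8/11$ and $5/7$, compared with $2/3$ for the hulls. This dependence on the degree contrasts with smooth density models, where quadratic and cubic integrals have the same minimax rate (Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996)).

For the Bayes error, with unknown class probabilities bounded away from zero, the rate is $n^{-\gamma}+n^{-1/2}$. Root-$n$ estimation is thus possible exactly when $d\le3$ or $(d,r)=(4,2)$.

The main difficulty arises for $r\ge3$. The natural estimator counts $r$-tuples of nearby points, one from each group, but its kernel has too large a norm. We show that for convex sets it is enough to keep those tuples of frequencies in the kernel that are nearly parallel. The decompositions we use are standard: the frequency splitting of products of Bony (1981), and angular decompositions as in Seeger et al. (1991) and Candès and Donoho (2004). The new ingredient is the multilinear estimate for convex sets in Lemma 4. The lower bound uses moment matching, as in Lepski et al. (1999), and a Poisson likelihood calculation of the kind in Reiß and Wahl (2019). Our priors hide a parity relation among the $r$ boundaries behind a common random hyperplane.

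Section 2 constructs the estimator. Section 3 proves the lower bound and gives the minimax rates. Section 4 treats the missing-covariate model of Demirdjian and Mojirsheibani (2018).

## 2 Estimation

In Sections 2 and 3, $d\ge2$ and $r\ge2$ are fixed. A convex body is a compact convex set with nonempty interior, and $B$ is the closed unit ball. We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$ with $C$ depending only on $d$ and $r$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

Our first aim is a function of $r$ points that has small $L^2$ norm and whose integral over $K_1\times\dots\times K_r$ is close to $\mu(K_1\cap\dots\cap K_r)$ for all convex $K_j\subset B$. We begin with three geometric lemmas.

Let $w$ be the probability density on $\mathbb R^d$ proportional to $(1+\|x\|^2)^{-d-1}$. Given a scale $0<\ell\le1$ and a point $x_0$, put
$$w_{x_0}(x)=\ell^{-d}w((x-x_0)/\ell),\qquad \|F\|_{x_0}=\int|F|\,w_{x_0}.$$
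Then
$$w_{x_0}(x+y)\lesssim(1+\|y\|/\ell)^{2d+2}w_{x_0}(x),\qquad \int\|F\|_{x_0}\,dx_0=\int|F|. \tag{2.1}$$
Call a convex body *fat* if it contains a ball of radius one.

**Lemma 1.** *If $K\subset RB$ is nonempty, compact and convex, then $1_K$ is a sum of $3^d$ terms $\pm1_{K'}$, where each $K'$ is fat and lies in $(R+2\sqrt d)B$.*

*Proof of Lemma 1*

Let $J$ be the segment from $0$ to twice a coordinate vector. Every line parallel to $J$ meets $K$ in an interval, so
$$1_K=1_{K+J}+1_{K-J}-1_{K+J-J}$$
in the sense of Minkowski sums. Apply this identity in each coordinate direction in turn. Each resulting set is $K$ plus a box in $[-2,2]^d$ with sides of length at least $2$. $\Box$

**Lemma 2.** *If $K$ is fat, there are half-spaces $H_x$, $x\in\mathbb R^d$, such that $e_K(x)=\|1_K-1_{H_x}\|_x$ satisfies $\int e_K\lesssim\ell^2\mu(K)$.*

*Proof of Lemma 2*

Let $h_K$ be the support function of $K$ and put $\rho(x)=\max_{\|u\|=1}\{u\cdot x-h_K(u)\}$. The function $\rho$ is convex, and $K=\{\rho\le0\}$. If $u$ attains the maximum at $x$, take $H_x=\{y:u\cdot y\le h_K(u)\}$, which contains $K$.

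Let $W$ be one coordinate of a random vector with density $w$. It is symmetric and $E|W|^d<\infty$. Since $w$ is radial,
$$e_K(x)=P\{\rho(x)\le\ell W\}-\int_Kw_x .$$
Therefore $\int e_K=EV(\ell W)-V(0)$, where $V(t)=\mu\{\rho\le t\}$.

Because $K$ is fat, $\{\rho\le-1\}$ is nonempty. By the Brunn–Minkowski inequality, $V^{1/d}$ is concave on $[-1,\infty)$. It is also nonnegative and nondecreasing. Hence there is $\lambda\in[0,1]$ with $V(t)\le V(0)(1+\lambda t)^d$ for $t\ge-1$. Using $V(t)\le V(0)$ for $t<-1$, we obtain
$$V(t)\le V(0)\{1+d\lambda t+2^d(t^2+|t|^d)\}\qquad\text{for all real }t.$$
Set $t=\ell W$ and take expectations. The linear term vanishes. $\Box$

The next lemma shows that a crossing of two hyperplanes cannot be imitated by a short signed sum of half-spaces.

**Lemma 3.** *For $i=1,2$, let $H_i=\{\rho_i\le0\}$, where $\rho_i$ is affine with unit gradient $\nu_i$. Suppose that the angle between $\nu_1$ and $\nu_2$ has sine $\beta>0$. If $G$ is a sum of at most $3^d$ terms $\pm1_H$, with each $H$ a half-space, then for every $x_0$,*
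$$\Big\|\prod_{i=1}^2\Big(1+\frac{|\rho_i|}{\beta\ell}\Big)^{-2d-4}\Big\|_{x_0}\lesssim\|1_{H_1\cap H_2}-G\|_{x_0}.$$

*Proof of Lemma 3*

By scaling, take $\ell=1$. Write $\nu_2=c\nu_1+\beta e$, where $e$ is a unit vector orthogonal to $\nu_1$. Let $\mathcal R=\{\rho_1=\rho_2=0\}$, which carries counting measure if $d=2$. Every point has a unique representation
$$x=z+u(\beta\nu_1-ce)+ve,\qquad z\in\mathcal R,\quad u,v\in\mathbb R.$$
Here $\rho_1(x)=\beta u$, $\rho_2(x)=\beta v$, $\|x-z\|\le|u|+|v|$ and $dx=\beta\,dz\,du\,dv$. By (2.1), the left side of the asserted inequality is $O(\beta\int_{\mathcal R}w_{x_0})$. Again by (2.1), the right side is at least a constant times
$$\beta\int_{\mathcal R}w_{x_0}(z)\int_{[-1,1]^2}\big|I\{u\le0,v\le0\}-G(x)\big|\,du\,dv\,dz .$$

For fixed $z$, the function $G$ is a signed sum of at most $3^d$ indicators of half-planes in $(u,v)$, where the empty set and the whole plane are allowed. These sums form a compact subset of $L^1([-1,1]^2)$. The jump of any such sum across the line $u=0$ is the same at all but finitely many points of that line. The indicator of the quadrant jumps only where $v<0$, so it lies outside this compact set. The inner integral is therefore bounded below by a positive constant depending only on $d$. $\Box$

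We now pass to frequencies. For $a\in C_c^\infty(\mathbb R^d)$, let $a(tD)$ denote the convolution operator with Fourier multiplier $a(t\xi)$. If $F$ is bounded and depends only on $\nu\cdot x$, then
$$a=0\text{ on the line }\mathbb R\nu\quad\Longrightarrow\quad a(tD)F=0, \tag{2.2}$$
because the kernel then integrates to zero over every hyperplane orthogonal to $\nu$.

Fix a smooth radial function $\chi$ with $1_B\le\chi\le1_{2B}$. Split it as $\chi=\chi_1+\chi_2+\chi_3$, where
$$\chi_1(\xi)=\chi(8r\xi),\qquad\chi_2(\xi)=\chi(2\xi)-\chi(8r\xi),\qquad\chi_3(\xi)=\chi(\xi)-\chi(2\xi).$$
Choose $a_1,\dots,a_r\in\{\chi_1,\chi_2,\chi_3\}$ with $a_1,a_2\ne\chi_1$. Thus $a_1$ and $a_2$ vanish on $(8r)^{-1}B$.

Let $0<t\le\ell\le1$ and $\alpha=t/\ell$. Let $\Theta$ be a maximal $\alpha$-separated subset of the unit sphere, so that $|\Theta|\lesssim\alpha^{1-d}$. For $\theta\in\Theta$, let $\pi_\theta$ be the orthogonal projection onto $\theta^\perp$, and define
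$$a_{1\theta}(\xi)=a_1(\xi)\frac{\chi((\xi/\|\xi\|-\theta)/\alpha)}{\sum_{\theta'\in\Theta}\chi((\xi/\|\xi\|-\theta')/\alpha)},\qquad a_{j\theta}(\xi)=a_j(\xi)\,\chi\Big(\frac{\pi_\theta\xi}{8\alpha}\Big)\quad(j\ge2).$$
Put $A_j=a_j(tD)$ and $A_{j\theta}=a_{j\theta}(tD)$, and note that $\sum_\theta A_{1\theta}=A_1$. For $F=(F_1,\dots,F_r)$, write
$$\mathcal P(F)=\prod_{j=1}^rA_jF_j,\qquad\mathcal S(F)=\sum_{\theta\in\Theta}\prod_{j=1}^rA_{j\theta}F_j .$$
The second expression keeps only those tuples of frequencies that lie in a common thin tube.

**Lemma 4.** *If $F_j=1_{K_j}$ for compact convex sets $K_j\subset B$, then $\int|\mathcal P(F)-\mathcal S(F)|\lesssim\ell^2$.*

*Proof of Lemma 4*

We first record three properties of the operators.

(a) The function $a_{j\theta}$ is supported in the tube $\{\|\xi\|\le2,\ \|\pi_\theta\xi\|\le16\alpha\}$. In the variables $u=\theta\cdot\xi$ and $\eta=\pi_\theta\xi/\alpha$, its derivatives of each order are bounded uniformly in $\alpha$ and $\theta$. This is immediate for $j\ge2$. For $j=1$, use $\|\xi\|\ge(8r)^{-1}$ and the identity
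$$\alpha^{-1}\partial_u(\xi/\|\xi\|)=(\alpha\|\eta\|^2\theta-u\eta)/\|\xi\|^3 .$$
Consequently, for every $M$, the kernels of $A_{j\theta}$ and $A_j$ are bounded respectively by
$$C_M\,t^{-1}\ell^{1-d}\Big(1+\frac{|\theta\cdot y|}t+\frac{\|\pi_\theta y\|}\ell\Big)^{-M}\quad\text{and}\quad C_M\,t^{-d}\Big(1+\frac{\|y\|}t\Big)^{-M}. \tag{2.3}$$
By (2.1), all these operators have norm $O(1)$, both on $L^\infty$ and for each norm $\|\cdot\|_{x_0}$.

(b) Let $j\in\{1,2\}$ and let $\nu$ be a unit vector. If $\mathbb R\nu$ meets the support of $a_{j\theta}$, then $\|\pi_\theta\nu\|\le128r\alpha$, which holds for only $O(1)$ values of $\theta$. So the supports of the $a_{j\theta}$ have bounded overlap. By (2.2), for any half-space $H$, only $O(1)$ of the functions $A_{j\theta}1_H$ are nonzero.

(c) For $j\in\{1,2\}$ and any bounded function $f$,
$$\sum_\theta\int|A_{j\theta}f|^2w_{x_0}\lesssim\int|f|^2w_{x_0}. \tag{2.4}$$
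To prove this, rescale so that $\ell=1$ and $x_0=0$. The multipliers become $a_{j\theta}(\alpha\xi)$, which are real and have bounded derivatives by (a). By duality it suffices to show that, for test functions $g_\theta$,
$$\int\Big|\sum_\theta A_{j\theta}g_\theta\Big|^2w^{-1}\lesssim\sum_\theta\int|g_\theta|^2w^{-1}.$$
By Plancherel's theorem, $\int|g|^2w^{-1}\asymp\sum_{|\kappa|\le d+1}\|\partial^\kappa\widehat g\|_2^2$. The inequality now follows from the Leibniz rule and the bounded overlap in (b).

By multilinearity and Lemma 1, it is enough to prove the lemma for fat sets $K_j\subset(1+2\sqrt d)B$. Fix $x_0$. Let $H_j=\{\rho_j\le0\}$ be the half-space that Lemma 2 assigns to $K_j$ at $x_0$, where $\rho_j$ is affine with unit gradient $\nu_j$. Put
$$G_j=1_{H_j},\qquad E_j=F_j-G_j,\qquad e=\sum_je_{K_j}(x_0).$$

*Replacing the sets by half-spaces.* Changing one factor at a time and using (a) gives $\|\mathcal P(F)-\mathcal P(G)\|_{x_0}\lesssim e$. Next,
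$$\begin{aligned}\mathcal S(F)-\mathcal S(G)={}&\{\mathcal S(G_1,F_2,\dots,F_r)-\mathcal S(G)\}\\&+\mathcal S(E_1,G_2,F_3,\dots,F_r)+\mathcal S(E_1,E_2,F_3,\dots,F_r).\end{aligned}$$
By (b), only $O(1)$ directions contribute to the first two terms, so their norms are $O(e)$ by (a). In the third term, bound the factors with $j\ge3$ in $L^\infty$, and then apply the Cauchy–Schwarz inequality and (2.4). Since $E_j^2=|E_j|$, the result is $O(\|E_1\|_{x_0}^{1/2}\|E_2\|_{x_0}^{1/2})$. Hence
$$\|\mathcal P(F)-\mathcal S(F)\|_{x_0}\lesssim e+\|\mathcal P(G)-\mathcal S(G)\|_{x_0}. \tag{2.5}$$

*The error for half-spaces.* Since $\sum_\theta A_{1\theta}=A_1$,
$$|\mathcal P(G)-\mathcal S(G)|\lesssim\sum_\theta\sum_{j\ge2}|A_{1\theta}G_1|\,|(A_j-A_{j\theta})G_j|. \tag{2.6}$$
By (2.2), only the $O(1)$ directions $\theta$ within $2\alpha$ of $\pm\nu_1$ contribute. Fix such a $\theta$ and an index $j\ge2$. Let $\beta$ be the sine of the angle between $\nu_1$ and $\nu_j$. Then
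$$\|\pi_\theta\nu_1\|\le2\alpha,\qquad\|\pi_\theta\nu_j\|\le\beta+2\alpha.$$
If $\beta\le\alpha$, then $a_j=a_{j\theta}$ on $\mathbb R\nu_j$, and the term vanishes by (2.2).

Suppose that $\beta>\alpha$, so that $t\le\beta\ell$. For $i\in\{1,j\}$,
$$\frac{|\nu_i\cdot y|}{\beta\ell}\le\min\Big\{\frac{|\theta\cdot y|}t+\frac{3\|\pi_\theta y\|}\ell,\ \frac{\|y\|}t\Big\}.$$
The kernels of $A_{1\theta}$ and $A_j-A_{j\theta}$ have integral zero. Also, $G_i(x-y)=G_i(x)$ unless $|\nu_i\cdot y|\ge|\rho_i(x)|$. It follows from (2.3) that
$$|A_{1\theta}G_1|\,|(A_j-A_{j\theta})G_j|\lesssim\prod_{i\in\{1,j\}}\Big(1+\frac{|\rho_i|}{\beta\ell}\Big)^{-2d-4}.$$

Apply Lemma 1 to $K_1\cap K_j$, and replace each resulting fat set $K'$ by its half-space at $x_0$. This gives a signed sum $G'$ of $3^d$ indicators of half-spaces. If the intersection is empty, take $G'=0$. By Lemma 3, the norm of our term in (2.6) is at most a constant times
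$$\|1_{H_1\cap H_j}-G'\|_{x_0}\le e_{K_1}(x_0)+e_{K_j}(x_0)+\sum_{K'}e_{K'}(x_0).$$

Together with (2.5), this bounds $\|\mathcal P(F)-\mathcal S(F)\|_{x_0}$ by a constant times a sum of $O(1)$ terms $e_K(x_0)$. The sets $K$ are fat, have volume $O(1)$, and do not depend on $x_0$. Integrate over $x_0$ and use (2.1) and Lemma 2. $\Box$

**Lemma 5.** *For every $0<\tau\le1$ there is a bounded measurable real function $g_\tau$ on $B^r$ such that, for all convex $K_1,\dots,K_r\subset B$,*
$$\Big|\int_{K_1\times\dots\times K_r}g_\tau-\mu\Big(\bigcap_jK_j\Big)\Big|\lesssim\tau,\qquad\int_{B^r}g_\tau^2\lesssim\tau^{1-r(d+1)/2}.$$

*Proof of Lemma 5*

Boundaries of convex sets are null, so we may take the $K_j$ to be compact. Put $F_j=1_{K_j}$ and $J_t=\int\prod_j\chi(tD)F_j$. Convexity gives $\int|F_j(x-y)-F_j(x)|\,dx\lesssim\|y\|$. Hence $|J_\tau-\mu(\bigcap_jK_j)|\lesssim\tau$.

Let $t_i=2^i\tau$ and $\ell_i=2^{-i/d}\sqrt\tau$ for $i\ge0$. Let $i_0$ be the first index with $t_i>\ell_i$. Then
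$$J_\tau=J_{t_{i_0}}+\sum_{i<i_0}(J_{t_i}-J_{2t_i}).$$
The difference $J_t-J_{2t}$ is the sum of the integrals $\int\prod_ja_j(tD)F_j$ over all choices $a_j\in\{\chi_1,\chi_2,\chi_3\}$ in which $\chi_3$ occurs.

If one factor is $\chi_3$ and all the others are $\chi_1$, the integral is zero. Indeed, the product of the other factors has Fourier transform supported in $\frac14B$, whereas $\chi_3$ vanishes on $\frac12B$. After a permutation of the indices, every remaining integral has the form $\int\mathcal P(F)$. Replace it by $\int\mathcal S(F)$, with $(t,\ell)=(t_i,\ell_i)$. By Lemma 4, the total error is $O(\sum_i\ell_i^2)=O(\tau)$.

Now $\int\mathcal S(F)=\int g(z)\prod_jF_j(z_j)\,dz$, where $g$ depends only on $(z_2-z_1,\dots,z_r-z_1)$. Up to a constant factor, $g$ is the Fourier transform of
$$(\xi_2,\dots,\xi_r)\longmapsto\sum_\theta a_{1\theta}\big(-t(\xi_2+\dots+\xi_r)\big)\prod_{j\ge2}a_{j\theta}(t\xi_j).$$
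This function is $O(1)$. It is supported in $O(\alpha^{1-d})$ products of $r-1$ tubes, and each tube has volume $O(t^{-d}\alpha^{d-1})$. By Plancherel's theorem,
$$\int_{B^r}g^2\lesssim t_i^{-d(r-1)}(t_i/\ell_i)^{(d-1)(r-2)}\le2^{-id}\,\tau^{1-r(d+1)/2}. \tag{2.7}$$
The kernel of $J_{t_{i_0}}$ has squared norm $O(t_{i_0}^{-d(r-1)})$. Since $t_{i_0}>\ell_{i_0}$, it also satisfies (2.7). Let $g_\tau$ be the real part of the sum of all these kernels, and add their norms. $\Box$

The unmodified kernel of $J_\tau$ has squared norm of order $\tau^{-d(r-1)}$. Lemma 5 gains the factor $\tau^{(d-1)(r-2)/2}$ while keeping a bias of order $\tau$.

To apply the lemma to arbitrary convex bodies, we need three known results.

- **John's theorem.** Every convex body has an affine image lying between $B$ and $dB$.
- **Dudley (1974).** For $0<\epsilon\le1$, every convex body in $dB$ is contained in a polytope that has $O(\epsilon^{-(d-1)/2})$ facets and lies within Hausdorff distance $\epsilon$ of it.
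- **Brunel (2017, Theorem 4).** There are positive constants $c_1,c_2,c_3$, depending only on $d$, such that the hull $\widehat{\mathcal C}$ of $n$ independent uniform points in any convex body $\mathcal C$ satisfies
$$P\Big\{\frac{\mu(\mathcal C\setminus\widehat{\mathcal C})}{\mu(\mathcal C)}>c_1n^{-2/(d+1)}+\frac xn\Big\}\le c_2e^{-c_3x},\qquad x>0. \tag{2.8}$$

**Theorem 1.** *Suppose that $n\ge 1$ uniform points are drawn from each of the convex bodies $\mathcal C_1,\dots,\mathcal C_r\subset\mathbb R^d$, all independently. Put $v_j=\mu(\mathcal C_j)$ and $\vartheta=\mu(\bigcap_j\mathcal C_j)$, and let $\gamma$ be as in (1.2). There are estimators $\widehat\vartheta$ and $\widehat v_j$ such that, for all convex bodies,*
$$E|\widehat\vartheta-\vartheta|\lesssim n^{-\gamma}\max_jv_j,\qquad E|\widehat v_j/v_j-1|\lesssim n^{-\gamma}.$$

*Proof of Theorem 1*

At the cost of constants, we may assume that $n$ is large and that each body supplies two samples of size $n$. Put
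$$\epsilon=n^{-2/(d+1)},\qquad m=n\epsilon=\epsilon^{-(d-1)/2},\qquad\tau=m^{-2/(r(d+1)+2)}.$$
Then $m\tau/n=n^{-\gamma}$ and $\tau\ge m^{-1/2}$.

*Inner polytopes.* Let $\widehat{\mathcal C}_j$ be the hull of the first sample from $\mathcal C_j$. Apply Dudley's theorem to its affine image given by John's theorem, and shrink the resulting polytope by the factor $1+\epsilon$. This yields a polytope $\mathcal Q_j\subset\widehat{\mathcal C}_j$ with $O(m)$ facets and
$$\mu(\widehat{\mathcal C}_j\setminus\mathcal Q_j)\le2d\epsilon\,\mu(\widehat{\mathcal C}_j).$$
For measurability, take the first such polytope in a list of those defined by rational inequalities.

By (2.8) with $x=m$, there is an event $\Omega$, depending on the first samples, of probability $1-O(e^{-c_3m})$ on which
$$\mu(\mathcal C_j\setminus\mathcal Q_j)\lesssim\epsilon v_j\quad\text{and}\quad\mu(\mathcal Q_j)\ge v_j/2\qquad\text{for all }j.$$
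Until the last paragraph, we condition on the first samples and analyze the construction on $\Omega$. Put $v=\max_j\mu(\mathcal Q_j)$, so that $v\le\max_jv_j\le2v$.

*Cells.* Fix $i$ and take affine coordinates in which $B\subset\mathcal Q_i\subset dB$. In these coordinates $\mathcal C_i$ has volume $O(1)$, while the hull of $B$ and a point $x$ has volume at least a constant times $\|x\|$. Hence $\mathcal C_i\subset\lambda\mathcal Q_i$ for a constant $\lambda=\lambda(d)$. Return to the original coordinates, keeping this origin.

For each facet $F$ of $\mathcal Q_i$, consider the frustum $\{\rho y:y\in F,\ 1\le\rho\le\lambda\}$. Starting at $F$, cut it parallel to $F$ into slices of volume $v/n$, the last of which may be smaller.

Let $c_F$ be the volume of the hull of $F$ and the origin. If $\mathcal C_i$ has a point of the frustum at level $\rho$, then it contains a pyramid over $F$, inside the frustum, of volume $(\rho-1)c_F$. The part of the frustum below that level has volume
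$$(\rho^d-1)c_F\le d\lambda^{d-1}(\rho-1)c_F.$$
Summing over the facets, we find that the number of slices meeting $\mathcal C_i$ is
$$O\big(m+n\,\mu(\mathcal C_i\setminus\mathcal Q_i)/v\big)=O(m).$$

Intersect each slice belonging to $\mathcal Q_i$ with $\mathcal Q_1\cap\dots\cap\mathcal Q_{i-1}$. Do this for every $i$, and call the resulting sets of positive volume *cells*. The cells are convex. Up to null sets, they are disjoint from one another and from $\mathcal Q=\bigcap_j\mathcal Q_j$, and they cover $\bigcap_j\mathcal C_j\setminus\mathcal Q$. Call a cell *active* if it meets every $\mathcal C_j$. There are $O(m)$ active cells.

*The statistic.* By John's theorem, each cell $T$ lies in $M_T(B)$ for an affine map $M_T$ with Jacobian $\kappa=d^dv/(n\mu(B))$. Define
$$g(z_1,\dots,z_r)=\kappa^{1-r}\sum_TI\{z_1,\dots,z_r\in T\}\,g_\tau(M_T^{-1}z_1,\dots,M_T^{-1}z_r).$$
Let $U$ be the average of $g$ over the $n^r$ tuples whose $j$th point comes from the second sample of $\mathcal C_j$. Put $U'=v_1\cdots v_r\,U$ and $\vartheta'=\vartheta-\mu(\mathcal Q)$.

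Inactive cells contribute to neither $U'$ nor $\vartheta'$. In each active cell, apply Lemma 5 to the sets $M_T^{-1}(\mathcal C_j\cap T)$. This gives
$$|EU'-\vartheta'|\lesssim m\kappa\tau .$$

For the variance, let $Z_j$ be independent and uniform on $\mathcal C_j$. Grouping pairs of tuples by the set $S$ of positions in which they share a point gives
$$\operatorname{Var}U\le\sum_{S\ne\emptyset}n^{-|S|}E\big[E\{g(Z_1,\dots,Z_r)\mid Z_j,\ j\in S\}^2\big].$$
Since $S$ is nonempty, the conditioning variables determine the cell. Each cell has volume $O(\kappa)$, and $\int_{T^r}g^2\le\kappa^{2-r}\int_{B^r} g_\tau^2$. The Cauchy–Schwarz inequality in the remaining $r-|S|$ variables therefore yields
$$\operatorname{Var}U'\lesssim\sum_{S\ne\emptyset}(v/n)^{|S|}\,m\,\kappa^{r-|S|}\,\kappa^{2-r}\,\tau^{1-r(d+1)/2}\lesssim m\kappa^2\tau^{1-r(d+1)/2}=(m\kappa\tau)^2 .$$
Hence $E|U'-\vartheta'|\lesssim vn^{-\gamma}$.

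*The unknown volumes.* Let $\widehat u_j$ be the proportion of the second sample from $\mathcal C_j$ that falls in $\mathcal Q_j$. Set $\widehat v_j=\mu(\mathcal Q_j)/\max\{\widehat u_j,1/4\}$. Then $\widehat v_j\le4v_j$, and the binomial variance gives
$$E|\widehat v_j/v_j-1|\lesssim\sqrt{\epsilon/n}=\sqrt m/n\le n^{-\gamma}.$$
Let $\widehat\vartheta$ be $\mu(\mathcal Q)+\widehat v_1\cdots\widehat v_r\,U$, truncated to $[0,2v]$. With $R=\prod_j\widehat v_j/v_j\le4^r$, we have
$$|\widehat\vartheta-\vartheta|\le R\,|U'-\vartheta'|+|R-1|\,\vartheta'.$$
This proves the required bounds on $\Omega$.

Off $\Omega$, we still have $|\widehat\vartheta-\vartheta|\le2\max_jv_j$ and $\widehat v_j\le4v_j$. The contribution of that event is therefore negligible. $\Box$

## 3 Classification on Convex Sets

Let $\mathbf X\mid Y=j$ be uniform on the convex body $\mathcal C_j$, and let $D_n$ consist of $n$ independent copies of $(\mathbf X,Y)$. For a nonempty set $S\subset[r]=\{1,\dots,r\}$, write $\vartheta_S=\mu(\bigcap_{j\in S}\mathcal C_j)$, so that $v_j=\vartheta_{\{j\}}$. The identity
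$$\max_ja_j=\sum_{S\neq\emptyset}(-1)^{|S|+1}\min_{j\in S}a_j$$
turns (1.1) into
$$L(\phi_B)=\sum_{|S|\ge2}(-1)^{|S|}\Big(\min_{j\in S}\frac{p_j}{v_j}\Big)\vartheta_S . \tag{3.1}$$

The next two theorems are our main results. In both, the infimum is over all estimators and the supremum is over all $r$-tuples of convex bodies in $\mathbb R^d$.

**Theorem 2.** *Let $d\ge2$ and $r\ge2$. Under the sampling scheme of Theorem 1, for all large $n$,*
$$\inf_{\widehat\vartheta}\ \sup\ \frac{E|\widehat\vartheta-\mu(\mathcal C_1\cap\dots\cap\mathcal C_r)|}{\max_j\mu(\mathcal C_j)}\asymp n^{-\gamma(d,r)}.$$
*The same holds with the union in place of the intersection.*

From now on, fix $0<p_0<1/r$ and allow constants to depend on $p_0$.

**Theorem 3.** *Let $d\ge2$, $r\ge2$ and $\min_jp_j\ge p_0$. If the $p_j$ are known, then for all large $n$,*
$$\inf_{\widehat L}\ \sup\ E|\widehat L(D_n)-L(\phi_B)|\asymp n^{-\gamma(d,r)}.$$
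*If the $p_j$ are unknown and the supremum also ranges over them, subject to $\min_jp_j\ge p_0$, the order is $n^{-\gamma(d,r)}+n^{-1/2}$.*

The lower bounds rest on two further lemmas. Put $k=d-1$. Fix a smooth function $\psi:\mathbb R^k\to[0,1]$ that has compact support in $(0,1)^k$ and equals $1$ on $[1/4,3/4]^k$.

Let $\omega_1$ be the binomial$(d+2,1/2)$ law, and let $\omega_2,\dots,\omega_r$ be Bernoulli$(1/2)$ laws. Put $\eta_j(b)=(-1)^b\omega_j(b)$. Each $\eta_j$ has total mass zero, and $\eta_1$ annihilates polynomials of degree at most $d+1$. Define
$$\nu_\pm=\omega_1\otimes\dots\otimes\omega_r\ \pm\ \eta_1\otimes\dots\otimes\eta_r .$$
These are the product law conditioned on the sum of the coordinates being even and odd, respectively. Any proper subset of the coordinates has the same law under $\nu_+$ and $\nu_-$.

**Lemma 6.** *The following function is integrable over $(a,u)\in\mathbb R\times\mathbb R^k$:*
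$$\Psi(a,u)=\sum_{b,b'}\eta_1(b)\eta_1(b')\int_{[0,1]^k}|a+u\cdot y+(b-b')\psi(y)|\,dy .$$

*Proof of Lemma 6*

Subtracting $|a+u\cdot y|$ from the integrand shows that $\Psi$ is bounded. If $|a|>\sqrt k\|u\|+d+2$, the integrand is affine in $b$, and so $\Psi=0$.

For large $\|u\|$, put $e=u/\|u\|$, $a'=a/\|u\|$ and
$$R(\varepsilon)=\int_{[0,1]^k}|a'+e\cdot y+\varepsilon\psi(y)|\,dy .$$
When $|\varepsilon|\,\|\nabla\psi\|_\infty\le1/2$, the map $y\mapsto y'=y+\varepsilon\psi(y)e$ is a diffeomorphism of the cube. Hence
$$R'(\varepsilon)=\int\psi(y)\operatorname{sgn}(a'+e\cdot y')\,dy=\int\psi_{\varepsilon,e}(y')\operatorname{sgn}(a'+e\cdot y')\,dy',$$
where $\psi_{\varepsilon,e}(y')$ is smooth in $(\varepsilon,e,y')$ and is supported in the cube. It follows that $R^{(d+2)}$ is bounded uniformly in $a'$ and $e$. By Taylor's formula and the vanishing moments of $\eta_1$,
$$|\Psi(a,u)|=\|u\|\,\Big|\sum_{b,b'}\eta_1(b)\eta_1(b')R\Big(\frac{b-b'}{\|u\|}\Big)\Big|\lesssim\|u\|^{-d-1}.$$
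Thus $\int|\Psi(a,u)|\,da\lesssim(1+\|u\|)^{-d}$, which is integrable over $\mathbb R^{d-1}$. $\Box$

**Lemma 7.** *For all large $n$ there are priors $\Pi_+$ and $\Pi_-$ on $r$-tuples of convex bodies with the following properties.*

*(i) Each body contains $[0,1]^k\times[d,d+1]$ and is contained in $[0,1]^k\times[0,d+1]$.*

*(ii) Under either prior, each $\vartheta_S$ has standard deviation $o(n^{-\gamma})$. Its two prior means are equal if $S\ne[r]$, and they differ by at least a constant times $n^{-\gamma}$ if $S=[r]$.*

*(iii) If the bodies are drawn from $\Pi_\pm$ and $n$ uniform points are then drawn from each, the two resulting laws of the data have total variation distance at most $1/3$.*

*Proof of Lemma 7*

Put
$$h=1/\lceil(2n)^{1/(d+1)}\rceil,\qquad m=h^{-k},\qquad\tau=c\,m^{-2/(r(d+1)+2)},\qquad\sigma=\tau^{(d+1)/2},$$
where the small constant $c$ is chosen at the end. Place $N\asymp\tau^{-k/2}$ non-overlapping cubes $x_l+\sqrt\tau[0,1]^k$ in $[1/4,3/4]^k$. Let $\psi_l(x)=\psi((x-x_l)/\sqrt\tau)$. Note that $N\sigma\asymp\tau$.

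Define random functions $f_1,\dots,f_r$ on $[0,1]^k$ as follows. With probability $1/2$ they are all zero. Otherwise
$$f_j=f+\tau\sum_{l=1}^Nb_{lj}\psi_l,\qquad f(x)=\psi(x)(U_0+U\cdot x). \tag{3.2}$$
Here $(U_0,U)$ is uniform on $[0,1]^d$, each vector $(b_{l1},\dots,b_{lr})$ has law $\nu_\pm$, and all these vectors are independent. The $f_j$ are nonnegative, vanish near the boundary of the cube, and have $C^2$ norm $O(1)$.

Divide $[0,1]^k$ into $m$ cubes $z_i+h[0,1]^k$, and give each an independent copy $(f^{(i)}_1,\dots,f^{(i)}_r)$. On the $i$th cube, put $g_j(x)=c_0h^2f_j^{(i)}((x-z_i)/h)$. Choose the constant $c_0\le1$ so that $g_j\le1$ and the Hessian of $g_j$ has norm at most $1$. Then the sets
$$\mathcal C_j=\{(x,y):x\in[0,1]^k,\ \|x\|^2+g_j(x)\le y\le d+1\}$$
are convex and satisfy (i). Their joint law is $\Pi_\pm$.

*The volumes.* Let $\mathcal C^0$ be the body with $g_j=0$. Then
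$$\vartheta_S=\mu(\mathcal C^0)-c_0h^{d+1}\sum_{i=1}^m\int\max_{j\in S}f_j^{(i)}.$$
The summands are independent and bounded. The standard deviation is therefore $O(h^2m^{-1/2})=o(h^2\tau)$, and $h^2\tau\asymp n^{-\gamma}$. For $S\ne[r]$, the law of $\vartheta_S$ is the same under both priors.

On the supports of $\nu_\pm$,
$$\max_jb_j=b_1+I\{b_1=0\}-I\{b_1=\dots=b_r=0\}.$$
The last event has a fixed positive probability under $\nu_+$ and probability zero under $\nu_-$. So the two means of $\vartheta_{[r]}$ differ by a positive constant times $h^{d+1}mN\sigma\asymp h^2\tau$. This proves (ii).

*The likelihoods.* Suppose first that we observe independent Poisson processes of intensity $2n$ on the $\mathcal C_j$. Under either prior, the observations above the $m$ cubes are independent. Consider one cube, and take as reference law the one under which every body is $\mathcal C^0$.

Removing a region $R$ from one body gives the likelihood ratio $e^{2n\mu(R)}I\{\text{no point falls in }R\}$. For two regions $R$ and $R'$, the product of the ratios has expectation $e^{2n\mu(R\cap R')}$. If the regions correspond to $f_j$ and $f_j'$, this expectation is
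$$\exp\Big\{\lambda\int\min(f_j,f_j')\Big\},\qquad\lambda=2nc_0h^{d+1}\le1. \tag{3.3}$$

Let $\Lambda_\pm$ be the joint likelihood ratio of the $r$ processes, averaged over (3.2). The two densities for this cube are $(1+\Lambda_\pm)/2$, and both are at least $1/2$. Their chi-square divergence is therefore at most $\|\Lambda_+-\Lambda_-\|^2$, where the norm is that of $L^2$ under the reference law.

Let $f'$ be an independent copy of $f$, with coefficients $(U_0',U')$. Put
$$D_l(b,b')=\lambda\int\{\min(f+\tau b\psi_l,\ f'+\tau b'\psi_l)-\min(f,f')\}.$$
Then $D_l=O(\sigma)$. For signed measures $\omega$ and $\omega'$, write
$$\langle\omega,\omega'\rangle_l=\sum_{b,b'}\omega(b)\omega'(b')e^{D_l(b,b')},$$
and set
$$\alpha_l=\prod_j\langle\omega_j,\omega_j\rangle_l,\quad\beta_l=\prod_j\langle\eta_j,\omega_j\rangle_l,\quad\beta_l'=\prod_j\langle\omega_j,\eta_j\rangle_l,\quad\zeta_l=\prod_j\langle\eta_j,\eta_j\rangle_l .$$
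The $\psi_l$ have disjoint supports, so (3.3) gives
$$\|\Lambda_+-\Lambda_-\|^2=E\Big[e^{r\lambda\int\min(f,f')}\sum_{\iota,\iota'=\pm1}\iota\iota'\prod_{l=1}^N(\alpha_l+\iota\beta_l+\iota'\beta_l'+\iota\iota'\zeta_l)\Big].$$

The exponential factor is $O(1)$, and $\alpha_l=1+O(\sigma)$. Since each $\eta_j$ has mass zero, $\beta_l$, $\beta_l'$ and $\zeta_l$ are $O(\sigma^r)$.

Expand the product over $l$. A monomial survives the summation over the signs only if it contains some $\zeta_l$, or contains both some $\beta_l$ and some $\beta'_{l'}$. As $(1+O(\sigma))^N=O(1)$, we obtain
$$\|\Lambda_+-\Lambda_-\|^2\lesssim\sum_lE|\zeta_l|+(N\sigma^r)^2. \tag{3.4}$$

It remains to gain one more factor $\sigma$ in $E|\zeta_l|$. On the $l$th small cube,
$$(f-f')(x_l+\sqrt\tau y)=\tau(a+u\cdot y),\qquad a=\frac{(f-f')(x_l)}\tau,\quad u=\frac{U-U'}{\sqrt\tau}.$$
Using $\min(x,y)=(x+y-|x-y|)/2$ and $e^{D_l}=1+D_l+O(\sigma^2)$, we find
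$$\langle\eta_1,\eta_1\rangle_l=-\tfrac12\lambda\sigma\,\Psi(a,u)+O(\sigma^2).$$
The density of $(U_0-U_0',U-U')$ is at most $1$, so the density of $(a,u)$ is at most $\tau\cdot\tau^{k/2}=\sigma$. By Lemma 6, $E|\Psi(a,u)|\lesssim\sigma$. The other $r-1$ factors of $\zeta_l$ are $O(\sigma)$. Hence $E|\zeta_l|\lesssim\sigma^{r+1}$.

Since $N\sigma\asymp\tau$ and $r\ge2$, the right side of (3.4) is
$$O(\tau\sigma^r+\tau^2\sigma^{2r-2})=O(\tau^{1+r(d+1)/2}).$$
For small $c$, this is at most $1/(5m)$. The chi-square divergence for all $m$ cubes is then at most $e^{1/5}-1<1/4$, and the total variation distance is at most $1/4$.

Finally, each body has volume at least $1$. Each process therefore has at least $n$ points with probability $1-o(1)$, uniformly over the bodies. On that event, choosing $n$ of its points at random yields an independent uniform sample. This proves (iii). $\Box$

**Corollary 1.** *Let $\Phi$ be a Lipschitz function of $(\vartheta_S)_S\in[1,d+1]^{2^r-1}$ that is affine in $\vartheta_{[r]}$, with slope bounded away from zero. Consider any data whose laws under the priors of Lemma 7 have total variation distance at most $1/2$. For large $n$, every estimator of $\Phi$ has worst-case mean absolute error at least $c\,n^{-\gamma}$. The constant $c>0$ and the threshold for $n$ depend only on $d$, $r$, the Lipschitz constant and the bound on the slope.*

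*Proof of Corollary 1*

Let $\Phi_\pm$ be the value of $\Phi$ at the prior mean of $(\vartheta_S)_S$ under $\Pi_\pm$. By Lemma 7(ii), $\Delta=|\Phi_+-\Phi_-|$ is at least a constant times $n^{-\gamma}$. By Chebyshev's inequality, $|\Phi-\Phi_\pm|\le\Delta/4$ with $\Pi_\pm$-probability $1-o(1)$.

Given an estimator, decide for whichever of $\Phi_+$ and $\Phi_-$ is nearer to it. The two error probabilities of this test sum to at least $1/2$. Under one of the priors, the estimator therefore misses $\Phi$ by at least $\Delta/4$ with probability at least $1/4-o(1)$. $\Box$

*Proof of Theorem 2*

Theorem 1 gives the upper bound for the intersection. The volume of the union is $\sum_S(-1)^{|S|+1}\vartheta_S$. Since $\gamma(d,r)$ decreases in $r$, applying Theorem 1 to each subfamily gives the upper bound for the union.

Both functionals satisfy the hypotheses of Corollary 1, and the bodies of Lemma 7 have volume at most $d+1$. This gives the lower bounds. $\Box$

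*Proof of Theorem 3*

Except on an event of exponentially small probability, every group has at least $\lfloor np_0/2\rfloor$ observations. Conditionally on the labels, Theorem 1 then supplies estimators $\widehat v_j$ and $\widehat\vartheta_S$ for $|S|\ge2$. Let $\widehat p_j$ be $p_j$ if it is known, and the sample proportion otherwise. Substitute these quantities into (3.1) and truncate the result to $[0,1]$. Use the value $0$ if it is undefined.

Put $\Delta=\max_j\{|\widehat p_j/p_j-1|+|\widehat v_j/v_j-1|\}$. If $\Delta\le1/2$, each estimated weight in (3.1) is $1+O(\Delta)$ times the true weight. The true weight is at most $1/\max_{j\in S}v_j$. Hence
$$|\widehat L-L(\phi_B)|\lesssim\Delta+\sum_{|S|\ge2}\frac{|\widehat\vartheta_S-\vartheta_S|}{\max_{j\in S}v_j}.$$
The same bound is trivial if $\Delta>1/2$. Taking expectations proves both upper bounds, in fact for every $n\ge1$.

For fixed $p_j$, the data $D_n$ can be simulated from $n$ uniform points in each body. On $[1,d+1]^{2^r-1}$, the function (3.1) is Lipschitz, and its slope in $\vartheta_{[r]}$ has absolute value at least $p_0/(d+1)$. Corollary 1 gives the lower bound $n^{-\gamma}$.

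For unknown $p_j$, also consider identical bodies, for which $L(\phi_B)=1-\max_jp_j$. Compare equal class probabilities with those obtained by moving mass $c\,n^{-1/2}$ from the second group to the first. For small $c$, the laws of $D_n$ have total variation distance at most $1/2$, while the Bayes errors differ by $c\,n^{-1/2}$. This gives the remaining lower bound. $\Box$

## 4 Classification with Missing Covariates

Now let the covariate vector be $\mathbf Z=(\mathbf X,\mathbf V)\in\mathbb R^{d+s}$, with $d\ge1$ and $s\ge1$. The block $\mathbf V$ is recorded when $\delta=1$ and missing when $\delta=0$. This applies both to the data and to the observation being classified. We use the $r$-group version of the model of Demirdjian and Mojirsheibani (2018):
$$\mathbf Z\mid(\delta=1,Y=j)\sim\operatorname{Unif}(\mathcal C_j),\qquad\mathbf X\mid(\delta=0,Y=j)\sim\operatorname{Unif}(\mathcal C_j'). \tag{4.1}$$
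Here $\mathcal C_j$ is a convex body in $\mathbb R^{d+s}$, and $\mathcal C_j'$ is its projection onto the first $d$ coordinates.

Put $q=P\{\delta=1\}$ and $p_{j|e}=P\{Y=j\mid\delta=e\}$. A classifier may treat the two values of $\delta$ separately, so
$$L(\phi_B)=qL_1+(1-q)L_0 .$$
The term $L_1$ is (3.1) for the bodies $\mathcal C_j$ and the probabilities $p_{j|1}$. The term $L_0$ is (3.1) for the bodies $\mathcal C_j'$ and the probabilities $p_{j|0}$.

The next theorem allows complete cases to be rare. Constants may now depend on $s$, but not on $q$. Note that formula (1.2) gives $\gamma(1,r)=1$.

**Theorem 4.** *In model (4.1), let $r\ge2$, let $q\in[1/n,1/2]$ be known, and let all $p_{j|e}\ge p_0$. If the $p_{j|e}$ are known, then for all large $n$,*
$$\inf_{\widehat L}\ \sup_{\mathcal C_1,\dots,\mathcal C_r}E|\widehat L(D_n)-L(\phi_B)|\asymp q\,(nq)^{-\gamma(d+s,r)}+n^{-\gamma(d,r)}.$$
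*If the $p_{j|e}$ are unknown and the supremum also ranges over them, subject to $p_{j|e}\ge p_0$, then $n^{-1/2}$ is added to the right side.*

*Proof of Theorem 4*

In dimension one, the hull of $n$ uniform points misses an expected fraction $2/(n+1)$ of an interval. Using hulls, Theorem 1 and the upper bounds of Theorem 3 therefore also hold for $d=1$.

Condition on the indicators $\delta_i$. Estimate $L_1$ from the $N_1$ complete cases and $L_0$ from the remaining cases, as in Theorem 3. For $0<\gamma\le1$, Jensen's inequality gives
$$E(1+N_1)^{-\gamma}\le\{E(1+N_1)^{-1}\}^\gamma\le(nq)^{-\gamma}.$$
The same inequality holds for the incomplete cases, with $1-q\ge1/2$ in place of $q$. Since also $q(nq)^{-1/2}\le n^{-1/2}$, both upper bounds follow.

For the first term of the lower bound, apply Lemma 7 in dimension $d+s$ with sample size $n'=\lceil Anq\rceil$, where $A\ge6$ is a large constant. By Lemma 7(i), every projection $\mathcal C_j'$ equals $[0,1]^d$. Thus $L_0$ and the law of the incomplete cases do not depend on the bodies drawn.

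The data can be simulated from $n'$ points in each body unless $N_1>n'$. That event is independent of the bodies and has probability at most $1/A$. The two laws of the data therefore have total variation distance at most $1/3+1/A\le1/2$. Since $n'\ge A$, Corollary 1 applies to $L_1$ when $A$ is large enough. It gives a lower bound of order $q(nq)^{-\gamma(d+s,r)}$ for $L(\phi_B)$.

If $d=1$, the second term is $1/n$, which does not exceed the first. If $d\ge2$, draw $K_1,\dots,K_r\subset\mathbb R^d$ from the priors of Lemma 7 and put $\mathcal C_j=K_j\times[0,1]^s$. The data can be simulated from $n$ points in each $K_j$. Both $L_0$ and $L_1$ have the form (3.1) in the $K_j$, and their slopes in $\vartheta_{[r]}$ have the same sign. Corollary 1 gives the lower bound $n^{-\gamma(d,r)}$.

For unknown probabilities, take identical bodies and $p_{j|0}=p_{j|1}$. The two-point argument at the end of the proof of Theorem 3 gives the term $n^{-1/2}$. $\Box$

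## References

Antos, A., Devroye, L. and Györfi, L. (1999). Lower bounds for Bayes error estimation. *IEEE Trans. Pattern Anal. Mach. Intell.* 21, 643–645.

Baldin, N. and Reiß, M. (2016). Unbiased estimation of the volume of a convex body. *Stochastic Process. Appl.* 126, 3716–3732.

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 274–291.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* 50, 381–393.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23, 11–29.

Bony, J.-M. (1981). Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.* 14, 209–246.

Brunel, V.-E. (2017). Uniform deviation and moment inequalities for random polytopes with general densities in arbitrary convex bodies. arXiv:1704.01620.

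Candès, E. J. and Donoho, D. L. (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* 57, 219–266.

Demirdjian, L. and Mojirsheibani, M. (2018). Classification on convex sets in the presence of missing covariates. arXiv:1805.00450.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 227–236.

Fieberg, J. and Kochanny, C. O. (2005). Quantifying home-range overlap: the importance of the utilization distribution. *J. Wildlife Management* 69, 1346–1359.

Gayraud, G. (1997). Estimation of functionals of density support. *Math. Methods Statist.* 6, 26–46.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24, 485–507.

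Last, G. and Molchanov, I. (2022). Poisson hulls. arXiv:2212.02150.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Reiß, M. and Wahl, M. (2019). Functional estimation and hypothesis testing in nonparametric boundary models. *Bernoulli* 25, 2597–2619.

Seeger, A., Sogge, C. D. and Stein, E. M. (1991). Regularity properties of Fourier integral operators. *Ann. of Math.* 134, 231–251.
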